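\documentclass[aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\e}{{\rm e}}

\begin{document}

\title{Vocabulary explosion from mutual exclusivity in an exactly solvable model of lexicon learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the assumption that no two words share a meaning can by itself make a vocabulary grow explosively. We study an eliminative cross-situational learner who always infers the intended meaning, along with confounding meanings that are assigned to words uniformly at random. For arbitrary word frequencies and context distributions, we map the entire interacting history exactly onto a first-passage problem for independent words. For a large Zipf lexicon whose words share a context distribution, this yields a necessary and sufficient condition for an \emph{explosion}, in which a finite fraction of the lexicon is acquired in a vanishing fraction of the elapsed time. The condition is that a word's commonest labeled confounder outlasts all its other confounders by a diverging factor. Depending on this factor, almost all words are learned either at one predictable time or in a sequence of giant avalanches. Sufficiently large resampled-Zipf contexts meet the condition, and for these the explosion persists even if mutual exclusivity is never applied retroactively.
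\end{abstract}

\maketitle

A child's first words come slowly, but during the second year the pace of learning rises steeply. The origin of this \emph{vocabulary explosion} is disputed, as is its abruptness \cite{Ganger04}. A suitable spread of word difficulties can produce it without any change in the learner \cite{McMurray07}. On the other hand, a recent analysis of longitudinal data indicates that children extract more from each unit of experience as they grow older \cite{Frank26}. The natural explanation is \emph{leverage}: known words help with learning new ones. Mitchell and McMurray \cite{Mitchell09} tested this idea in a phenomenological model. They found that leverage can reshape an existing acceleration but cannot create one, in particular when word frequencies follow Zipf's law.

The question can also be put to a model in which leverage arises from a specific mechanism. A \emph{cross-situational} learner discards candidate meanings that fail to recur with a word \cite{Siskind96,BSS10,Vogt12}. The \emph{mutual exclusivity} constraint \cite{Markman88} further discards meanings that belong to known words, so that one learning event can set off an avalanche of others. Reisenauer, Smith and Blythe \cite{RSB13} showed that such a learner completes the lexicon once every word has been heard and neither an unlabeled confounder nor a loop of mutually confounding words survives. Their analysis has been extended to learners who forget \cite{Holehouse18}. These results concern the time at which the \emph{last} word is learned. The learning times of individual words, and their bearing on the vocabulary explosion, were left open in \cite{RSB13}.

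Here we solve for the whole course of learning when confounders are assigned to words uniformly at random. Our main result is that mutual exclusivity can create an explosion in a Zipf lexicon, where independent learning gives at most proportional growth. When words share a context distribution, a single ratio of time scales decides whether it does. The conclusion of \cite{Mitchell09} therefore does not extend to this form of leverage.

Several ingredients have precedents in probability theory. First-passage representations are a standard way to find the final size of an epidemic or of bootstrap percolation \cite{Sellke83,ScaliaTomba85,Janson12}. The square-root threshold that appears below is known for epidemics on random mappings \cite{Burtin80,Pittel83}, and the associated limit process from the additive coalescent \cite{Aldous98,Bertoin00}. We add a representation that holds at all times simultaneously for arbitrarily correlated contexts, and we determine exactly when the learning dynamics drives itself to the critical state that those works take as given.

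The model follows \cite{RSB13}. There are $W$ words, and word $i$ has target meaning $i$. These $W$ meanings are called \emph{labeled}. Word $i$ is uttered as a Poisson process of rate $\phi_i>0$, independently of other words. The Zipf case is $\phi_i=1/(\mu i)$ with $\mu=\sum_{i\le W}1/i$. Each word has an ordered \emph{list} of $M$ distinct labeled confounders, where $1\le M<W$. The lists are drawn independently and uniformly from the meanings of the other words, and then stay fixed. A word may also have finitely many \emph{unlabeled} confounders, which are no word's target.

In each episode the learner infers the target together with a \emph{context}, which is a subset of the word's list positions and unlabeled confounders. Contexts are drawn independently of each other and of the lists, from a distribution that may depend on the word. Correlations within a context are arbitrary. We require only that every confounder is absent with positive probability.

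A confounder is a \emph{rival} of its word until it first fails to appear with it. A word is \emph{ready} if it has been heard and all its rivals are meanings of known words. After each episode, unknown ready words are learned one at a time, lowest index first, until none is left. The words learned in one episode form an \emph{avalanche}. We write $V(t)$ for the number of words known at time $t$. Angle brackets denote averages over both lists and episodes.

Let $D_i(t)$ be the number of rivals of word $i$, with the convention that $D_i(t)=\infty$ if the word is unheard or has an unlabeled rival. A word with $D_i=0$ is a \emph{seed}. Two quantities will control the dynamics:
\begin{equation}
n_0(t)=\sum_i\Pr[D_i(t)=0],\qquad n_2(t)=\sum_i\Pr[D_i(t)\ge2].
\end{equation}
Neither involves any interaction between words.

The noninteracting case provides a baseline. Without mutual exclusivity the known words are just the seeds. More generally, suppose that word $i$ is known with probability $g(\phi_it)$, where $g$ is nondecreasing with values in $[0,1]$. For Zipf frequencies and $a\ge1$, comparison with an integral gives
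\begin{equation}\label{scale}
\sum_i g(a\phi_it)\le\int_0^W g\Big(\frac{at}{\mu z}\Big){\rm d}z
= a\int_0^{W/a} g\Big(\frac{t}{\mu z}\Big){\rm d}z\le a\Big[1+\sum_i g(\phi_it)\Big].
\end{equation}
Thus, up to an additive constant, doubling the input at most doubles the mean vocabulary, whatever rule is applied to each word.

The interacting problem can be reduced to independent words too, provided that meanings are named by the order in which they are learned.

\begin{theorem}[Exact solution]\label{exact}
For any frequencies and context distributions, the list positions of each word $i$ can be given distinct ranks $u_i(1),\dots,u_i(M)\in\{1,\dots,W-1\}$ with the following properties. The sequences $u_i$ are uniformly distributed, and are independent of each other and of the episodes. Let $Q_i(t)$ be the largest rank of a rival of word $i$, with $Q_i=0$ if $D_i=0$ and $Q_i=\infty$ if $D_i=\infty$. Then, for all $t$ simultaneously,
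\begin{equation}\label{fp}
V(t)=\min\{k\ge0:N_t(k)\le k\},\qquad N_t(k)=\#\{i:Q_i(t)\le k\},
\end{equation}
and word $i$ is known if and only if $Q_i(t)\le V(t)$.
\end{theorem}

\begin{proof}
Fix the episodes, that is, the utterance times and the contexts as sets of positions and unlabeled confounders. Almost surely every word eventually becomes a seed, so any choice of lists produces an order $\pi$ in which all the words are learned. Define $u_i(s)$ as the place of the $s$th meaning on the list of word $i$ in the sequence obtained by deleting $i$ from $\pi$.

When $k$ words are known and $i$ is not among them, a labeled confounder of $i$ belongs to a known word exactly when its rank is at most $k$. Hence $i$ is ready exactly when $Q_i(t)\le k$. The whole history, including $\pi$, can therefore be reconstructed step by step from the ranks and the episodes. From $\pi$ and the ranks we recover the lists. The map from lists to ranks is thus an injection between two sets of the same size, $[(W-1)\cdots(W-M)]^W$, and so is a bijection. Consequently the ranks are jointly uniform, whatever the episodes.

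The $j$th word to be learned had $Q_i\le j-1$ at that moment, and $Q_i$ never increases. So $N_t(k)\ge k+1$ for $k<V(t)$. At $k=V(t)$, all known words have $Q_i\le k$ and no unknown word does, which gives $N_t(k)=k$.
\end{proof}

The processes $Q_i$ are independent, so (\ref{fp}) accounts for every avalanche through a sum of independent terms. It also gives the learning time of a single word. Let $V^{(i)}\le V$ be the result of omitting word $i$ from the count in (\ref{fp}). If $Q_i>V^{(i)}$, the omission has no effect and $V=V^{(i)}$. Word $i$ is therefore learned at the first time that $Q_i(t)\le V^{(i)}(t)$, and these two processes are independent.

To describe large lexicons, define for $0\le x<1$ and $\lambda>0$
\begin{equation}\label{fX}
f_t(x)=\frac1W\sum_i\avg{x^{D_i(t)}},\qquad X(\lambda)=\frac{\sigma(\lambda)}{1+\sigma(\lambda)},
\end{equation}
where $\sigma(\lambda)$ is the time at which a standard Brownian motion first passes below $-\lambda$. The process $X$ rises from $0$ to $1$ entirely by jumps.

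\begin{theorem}[Vocabulary size]\label{size}
The following hold for any frequencies and context distributions.

(a) The equation $f_t(v)=v$ has a unique root $v(t)\in[0,1)$. For every $\eta>0$ there is a constant $A_\eta$, depending only on $\eta$, such that
\begin{equation}\label{lln}
\frac{n_0}{n_0+n_2}\le v\le\frac{n_0}{n_2},\qquad
\Pr\Big[\Big|\frac{V(t)}W-v(t)\Big|>2\eta\Big]\le\frac{A_\eta\sqrt W}{\max(n_0,n_2)}.
\end{equation}

(b) Let $W\to\infty$. Suppose that, for finitely many $\lambda>0$, the times $t_\lambda$ satisfy $n_0(t_\lambda)/\sqrt W\to\lambda$ and $n_2(t_\lambda)/\sqrt W\to0$. Then the fractions $V(t_\lambda)/W$ converge jointly in distribution to $X(\lambda)$.
\end{theorem}

The proof is in Appendix~\ref{app:a}. The bounds in (\ref{lln}) show that the vocabulary is governed by the \emph{ratio} of $n_0$ to $n_2$. A word with one rival is learned as soon as that rival is, and so passes knowledge along without loss. If nearly all words have one rival the system is critical, and a small number of seeds can unlock most of the lexicon.

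We now take Zipf frequencies and a context distribution that is common to all words, but may depend on $W$. Let $\varepsilon_s$ be the probability that list position $s$ is absent from a context. Number the positions so that $\varepsilon_1$ is smallest, and call position $1$ the \emph{chief} confounder. For a word uttered at unit rate, let $Y$ be the first time at which it has been heard and has no rival other than the chief one. Our control parameter is
\begin{equation}
\rho=\varepsilon_1\avg Y,
\end{equation}
the mean time to eliminate all other confounders divided by the mean time to eliminate the chief one. Since $n_0$ rises continuously from $0$ to $W$ while $n_2$ falls from $W$ to $0$, we can define $t_c$, $\kappa$ and $t_1$ by
\begin{equation}
n_0(t_c)=n_2(t_c)=\kappa,\qquad n_0(t_1)=\sqrt W.
\end{equation}
We measure abruptness by the largest fraction of the lexicon acquired while the elapsed time grows by a factor $1+\delta$,
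\begin{equation}
J_\delta=\frac1W\sup_t\big[V((1+\delta)t)-V(t)\big].
\end{equation}
The vocabulary \emph{explodes} if $\lim_{\delta\to0}\liminf_{W\to\infty}\avg{J_\delta}>0$.

\begin{theorem}[Explosion criterion]\label{main}
Take Zipf frequencies and a common context distribution, and let $W\to\infty$. The vocabulary explodes if and only if $\rho\to0$. If $\rho$ is bounded away from zero, then $\limsup_W\avg{J_\delta}=O(\sqrt\delta)$. If $\rho\to0$, then $\liminf_W\avg{J_\delta}\ge1/3$ for every $\delta>0$. In the latter case $\kappa/W$ lies between constant multiples of $\rho$ and $\rho\ln^2(1/\rho)$, and there are two regimes.

(i) \emph{Sharp regime}, $\kappa/\sqrt W\to\infty$. Whenever $\delta\le1$ and $\delta\ln(1/\rho)\to\infty$,
\begin{equation}\label{sharp}
V\big(t_c/(1+\delta)\big)/W\to0,\qquad V\big((1+\delta)t_c\big)/W\to1
\end{equation}
in probability. The largest avalanche has size $o(W)$ in probability.

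(ii) \emph{Avalanche regime}, $\kappa/\sqrt W\to\lambda_c\in[0,\infty)$. Jointly in distribution for any finite set of $\lambda>0$ other than $\lambda_c$,
\begin{equation}\label{stair}
\frac{V(\lambda t_1)}W\to\begin{cases}0&\lambda<\lambda_c,\\ X(\lambda)&\lambda>\lambda_c.\end{cases}
\end{equation}
If $\lambda_c=0$, the avalanche sizes, divided by $W$ and put in decreasing order, converge in distribution in $\ell^1$ to the ordered jumps of $X$. The probability that two randomly chosen words are learned in the same episode then tends to $1/3$.
\end{theorem}

The proof is in Appendix~\ref{app:b}. Up to logarithms, the two regimes meet at $\rho=W^{-1/2}$. In the sharp regime, almost all words are learned at almost the same time, whether they are common or rare. When $\lambda_c=0$, a bounded number of episodes accounts for $99\%$ of the lexicon with probability as close to one as we please, and statistically identical learners have very different growth curves. In both regimes, (\ref{scale}) shows that a learner without mutual exclusivity would still know only $o(W)$ words at these times.

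The condition $\rho\to0$ arises without tuning in the \emph{resampled Zipf} (RZ) contexts of \cite{RSB13}. Here there are no unlabeled confounders, and list position $s$ is sampled repeatedly with weight $1/s$ until $C$ distinct positions have been obtained. For these contexts we can also dispense with retroactive inference, whose availability to real learners was raised as a question in \cite{RSB13}. A \emph{prospective} learner acquires a word only at one of its own utterances, if it is ready at that point. Such a learner never gains more than one word in an episode.

\begin{theorem}[RZ contexts]\label{rz}
Take Zipf frequencies and RZ contexts with $M\to\infty$ and $(\ln M)^2\le C<M$. Then $\rho\le[1+o(1)]\e^{-C/2H}\to0$, where $H=\sum_{s\le M}1/s$, so the vocabulary explodes. In the sharp regime, $\tau=\mu W\avg Y$ is $o(t_c)$, and for every real $z$
\begin{equation}\label{profile}
V(t_c+z\tau)/W\to\min(1,\e^z)
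\end{equation}
in probability. The limits (\ref{sharp}), (\ref{stair}) and (\ref{profile}) also hold, in their respective regimes, for the prospective learner.
\end{theorem}

The proof is in Appendix~\ref{app:c}. Both regimes occur. The sharp one, in which growth is asymptotically exponential, is found when $M$ grows slowly enough with $W$. The case $\lambda_c=0$ is found when $C\ge2H\ln W$.

So far the lists have been unrelated to word frequency. The interacting example in \cite{RSB13} is at the opposite extreme: each list is itself an RZ sample of meanings, sorted by word frequency. For $M\ge3\mu\ln W$, such lists satisfy the hypothesis of the next result with probability tending to one (see Appendix~\ref{app:c}).

\begin{proposition}\label{hub}
Take Zipf frequencies, a common context distribution, and any fixed lists in which meaning $2$ is the chief confounder of word $1$, and meaning $1$ is that of every other word. Let $T$ be the first time that word $1$ or word $2$ is heard without its chief confounder. The mean vocabulary just before $T$ is at most $2\mu/3$. If $2\le I\le W$ and $I\rho\to0$, the fraction of the $I$ commonest words that is known at time $T$ tends to one in probability.
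\end{proposition}

For small enough $\rho$, then, breaking the loop $(1,2)$ that sets the late-time behavior in \cite{RSB13} takes the learner from $O(\ln W)$ words to almost the whole lexicon.

In conclusion, a learner whose abilities never change can undergo a vocabulary explosion in a stationary Zipf world, with mutual exclusivity as the sole cause. With random lists and a common context distribution, this happens precisely when cross-situational learning leaves nearly every word with a single rival. Our results assume that the target is always inferred and that nothing is forgotten. The criterion is asymptotic, and it does not cover lists with semantic structure or words that differ in their context distributions (although Theorems~\ref{exact} and~\ref{size} allow the latter). We therefore do not claim that children are in the explosive regime. The mechanism does have a testable signature: shortly before a spurt, most unknown words should already have been narrowed down to two candidate meanings, the incorrect one belonging to another unknown word.

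\appendix

\section{Vocabulary size for arbitrary frequencies and contexts}
\label{app:a}

Here we prove Theorem~\ref{size}. Fix $t$, and put $p_d=W^{-1}\sum_i\Pr[D_i(t)=d]$ and $q=n_2/W$. Then
\begin{equation}\label{h}
f_t(x)-x=(1-x)[p_0-h(x)],\qquad h(x)=\sum_{2\le d\le\infty}p_d\sum_{1\le j<d}x^j.
\end{equation}
The function $h$ is convex, with $h(0)=0$ and $h'\ge q$. It diverges as $x\to1$, because a word may be unheard and so $p_\infty>0$. Hence $h(v)=p_0$ has a unique solution. The inequalities $qx\le h(x)\le qx/(1-x)$ give the bounds on $v$ in (\ref{lln}).

Every chord of $h$ has slope at least $q$. If $v>0$, convexity shows that a chord with one end at $v$ also has slope at least $h(v)/v\ge p_0$. If $v=0$, then $p_0=0$. Thus $f_t(x)-x$ has the sign of $v-x$, and
\begin{equation}\label{stab}
W|f_t(x)-x|\ge m(1-x)|v-x|,\qquad m=\max(n_0,n_2).
\end{equation}

We next compare $N_t$ with $Wf_t$. Take $\eta<1$ and $W\ge2/\eta$; smaller $W$ can be absorbed into $A_\eta$. Let $x\le1-\eta$ and $k=\lfloor xW\rfloor$. By Theorem~\ref{exact}, for finite $d$,
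\begin{equation}
\Pr[Q_i\le k\mid D_i=d]=\prod_{j=0}^{d-1}\frac{\max(k-j,0)}{W-1-j}.
\end{equation}
The $j$th factor is at most $1-\eta/2$ and lies within $(j+2)/W$ of $x$. The product therefore differs from $x^d$ by at most $(1-\eta/2)^{d-1}d(d+1)/W$. This is $O_\eta(1/W)$ uniformly in $d$, so $\avg{N_t(k)}=Wf_t(x)+O_\eta(1)$.

The fluctuations obey
\begin{equation}\label{max}
\Big\langle\max_k|N_t(k)-\avg{N_t(k)}|\Big\rangle\le4\sqrt W.
\end{equation}
Indeed, by symmetrization the left side is at most twice the mean of $\max_k|\sum_i\pm{\bf 1}[Q_i\le k]|$, with independent fair signs. Given the $Q_i$, these sums are positions of a simple random walk of $W$ steps. Doob's $L^2$ inequality bounds the mean of their maximum modulus by $2\sqrt W$. It follows that
\begin{equation}\label{Delta}
\Delta=\sup_{0\le x\le1-\eta}\big|N_t(\lfloor xW\rfloor)-\lfloor xW\rfloor-W[f_t(x)-x]\big|
\end{equation}
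has mean $O_\eta(\sqrt W)$.

Suppose that $\Delta<\eta^2m$. Then (\ref{stab}) gives $N_t(k)>k$ for all $k\le(v-\eta)W$, so $V\ge(v-\eta)W$. If $v+\eta\le1-\eta$, it also gives $N_t(k)<k$ at $k=\lfloor(v+\eta)W\rfloor$, so $V\le(v+\eta)W$. Otherwise $V\le W<(v+2\eta)W$. Markov's inequality for $\Delta$ completes the proof of (a).

For (b), let $U_i$ be the rank of the list position of word $i$ that remains a rival longest, with ties going to the lowest position. The $U_i$ are independent, uniform on $\{1,\dots,W-1\}$, and independent of the episodes. They do not depend on $t$. We have $Q_i=U_i$ when $D_i=1$, and $Q_i\ge U_i$ when $D_i\ge2$. Hence $N_t(k)$ differs from
\begin{equation}
\#\{i:U_i\le k\}+\#\{i:D_i(t)=0,\ U_i>k\}
\end{equation}
by at most $\#\{i:D_i(t)\ge2\}$, whose mean at $t_\lambda$ is $o(\sqrt W)$.

Set $k=\lfloor xW\rfloor$. By Donsker's theorem for empirical processes, the first count, less $k$ and divided by $\sqrt W$, converges to a Brownian bridge $b(x)$. The number of seeds has mean $n_0$ and variance at most $n_0$. Applying (\ref{max}) to the $U_i$ of the seeds, conditionally on the episodes, shows that the second count divided by $\sqrt W$ tends uniformly to $\lambda(1-x)$ in probability. Thus, in distribution for the uniform norm on $[0,1]$ and jointly in $\lambda$,
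\begin{equation}\label{walk}
\frac{N_{t_\lambda}(\lfloor xW\rfloor)-\lfloor xW\rfloor}{\sqrt W}\to b(x)+\lambda(1-x)=(1-x)\Big[B\Big(\frac x{1-x}\Big)+\lambda\Big],
\end{equation}
where $B$ is a standard Brownian motion. Almost surely the limit is positive on $[0,X(\lambda))$ and takes negative values arbitrarily soon after $X(\lambda)$. The first-passage point (\ref{fp}) is continuous at such a path, and (b) follows.

\section{Explosion criterion for a Zipf lexicon}
\label{app:b}

Here we prove Theorem~\ref{main}. We will often use the fact that $\max(n_0,n_2)\ge\kappa$ at all times.

\emph{A single word.} Let $D(y)$ be the variable $D_i$ for a word uttered at unit rate, and let $S(y)=\Pr[D(y)\ge2]$. For $a\ge1$ we have
\begin{gather}
S(y)\le\Pr[Y>y]\le S(y)+\varepsilon_1y,\label{f1}\\
\Pr[Y>y+y']\le\Pr[Y>y]\Pr[Y>y'],\label{f2}\\
\Pr[Y\le y](1-\e^{-\varepsilon_1y})\le\Pr[D(y)=0]\le1-\e^{-\varepsilon_1y},\label{f3}\\
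S(ay)\le S(y)^a.\label{f4}
\end{gather}
For (\ref{f1}), note that $D(y)\ge2$ implies $Y>y$, and that the converse holds while the chief confounder survives. For (\ref{f2}), a word that is unheard, or keeps a given rival, over two successive intervals does so over each of them separately.

For the last two, regard each possible context as a component that fails when it first occurs. The components have independent exponential lifetimes. The event $Y\le y$ and the elimination of the chief confounder by time $y$ both increase with the set of failed components. Such events are positively correlated \cite{Harris60}, which gives (\ref{f3}). Finally, consider any system of finitely many independent exponential components whose survival is an increasing function of the set of surviving components. Its survival function satisfies (\ref{f4}) \cite{BEM66}, and the event $D\ge2$ is of this kind.

\emph{Relation between $\rho$ and $\kappa$.} Put $r=\varepsilon_1t/\mu$. By (\ref{f3}), for $r\le W$,
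\begin{equation}\label{F}
n_0(t)\le F(r):=\sum_{i\le W}(1-\e^{-r/i})\le r[1+\ln(W/r)].
\end{equation}
Suppose that $\rho\to0$, and let $y=2\avg Y\lceil\log_2(1/\rho)\rceil$. Markov's inequality and (\ref{f2}) give $\Pr[Y>y]\le\rho$. At $t=\mu Wy$ we then have $n_2\le W\rho$ and, by (\ref{F}), $n_0=O(W\rho\ln^2(1/\rho))$. Hence $\kappa=O(W\rho\ln^2(1/\rho))$.

Conversely, suppose that $\kappa=o(W)$, and let $y_c=t_c/(\mu W)$. Words with $i\ge W/2$ have $\phi_it_c\le2y_c$, so $S(2y_c)\le2\kappa/W$. A unit-rate word with $D(2y_c)\le1$ is a seed by time $3y_c$ with probability at least $1-\e^{-\varepsilon_1y_c}$. Counting seeds among the words with $i\le W/3$ therefore gives
\begin{equation}
\kappa\ge\lfloor W/3\rfloor(1-2\kappa/W)(1-\e^{-\varepsilon_1y_c}),
\end{equation}
so that $\varepsilon_1y_c=O(\kappa/W)$. Equation (\ref{f2}) implies $\avg Y\le y/\Pr[Y\le y]$ for all $y>0$. Together with (\ref{f1}), this yields, for large $W$,
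\begin{equation}\label{yc}
\Pr[Y\le2y_c]\to1,\qquad\avg Y\le3y_c,\qquad\rho\le3\varepsilon_1y_c=O(\kappa/W).
\end{equation}
This proves the stated bounds on $\kappa/W$. Applied to subsequences, it also shows that $\kappa/W$ is bounded away from zero whenever $\rho$ is.

\emph{Gradual growth.} The root $v(t)$ is continuous and nondecreasing, and runs from $0$ to $1$. Apply (\ref{lln}) at times where $v=\eta,2\eta,\dots$, and use the monotonicity of $V$. We find that
\begin{equation}\label{unif}
\sup_t|V(t)/W-v(t)|\to0\quad\text{in probability, if }\kappa/\sqrt W\to\infty.
\end{equation}
In that case all avalanches have size $o(W)$.

For $\delta\le1$, Eq.~(\ref{scale}) with $g(y)=\avg{x^{D(y)}}$ gives $f_{(1+\delta)t}(x)\le f_t(x)+\delta+2/W$. Take $x=v(t)$ and apply (\ref{stab}) at time $(1+\delta)t$. The result is
\begin{equation}
[v((1+\delta)t)-v(t)]^2\le(\delta W+2)/\kappa.
\end{equation}
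If $\rho$ is bounded away from zero, this and (\ref{unif}) give $\limsup_W\avg{J_\delta}=O(\sqrt\delta)$. If $\rho$ merely fails to tend to zero, the same holds along a subsequence, so there is no explosion. From now on we assume that $\rho\to0$.

\emph{Sharp regime.} Let $q(t)=n_2(t)/W$ and $\theta=\delta/(1+\delta)$. Since $(1+\delta)(1-\theta)=1$, Eq.~(\ref{f4}) gives
\begin{equation}
S((1+\delta)\phi_it)\le S(\phi_it)\,S((1+\delta)\phi_Wt)^\theta.
\end{equation}
At least $\theta W$ words have $\phi_i\le(1+\delta)\phi_W$, so $S((1+\delta)\phi_Wt)\le q(t)/\theta$. Summing over $i$ and using $\theta^{-\theta}<2$, we obtain
\begin{equation}
q((1+\delta)t)\le2q(t)^{1+\theta}.
\end{equation}
Apply this at $t_c$ and at $t_c/(1+\delta)$, noting that $\ln(W/\kappa)\sim\ln(1/\rho)$. If $\delta\le1$ and $\delta\ln(1/\rho)\to\infty$, then
\begin{equation}\label{drop}
n_2((1+\delta)t_c)/\kappa\to0,\qquad n_2(t_c/(1+\delta))/\kappa\to\infty.
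\end{equation}
We have $n_0\ge\kappa$ at the later time and $n_0\le\kappa$ at the earlier one. When $\kappa/\sqrt W\to\infty$, Eq.~(\ref{lln}) now gives (\ref{sharp}).

\emph{Growth of the number of seeds.} We claim that if $t\ge ct_c$ for a constant $0<c\le1$, and $n_0(t)=o(W)$, then
\begin{equation}\label{lin}
n_0(\lambda t)\sim\lambda n_0(t)\quad\text{for each fixed }\lambda>0.
\end{equation}
Words with $i\le cW/2$ have $\phi_it\ge2y_c$. By (\ref{f3}) and (\ref{yc}), they contribute $1-o(1)$ times their terms in $F(r)$ to $n_0(t)$. This forces $r=o(W)$. The remaining terms of $F(r)$ sum to $O(r)$, whereas $F(r)/r\ge\frac12\sum_{r\le i\le W}1/i\to\infty$. Thus $n_0(t)\sim F(r)$, and likewise $n_0(\lambda t)\sim F(\lambda r)$. Finally, $|F(\lambda r)-\lambda F(r)|$ is at most a constant times $\sum_i\min(1,r^2/i^2)=O(r)$. This proves (\ref{lin}).

\emph{Avalanche regime.} Let $\kappa/\sqrt W\to\lambda_c$. Applying (\ref{lin}) at $t_c$ shows that $t_c/t_1\to\lambda_c$. Applying it at $t_1$ then gives $n_0(\lambda t_1)\sim\lambda\sqrt W$. For $\lambda>\lambda_c$, Eq.~(\ref{drop}) gives $n_2(\lambda t_1)=o(\sqrt W)$, and Theorem~\ref{size}(b) applies. For $0<\lambda<\lambda_c$, it gives $n_2(\lambda t_1)/\sqrt W\to\infty$, and Theorem~\ref{size}(a) shows that $V/W\to0$. This proves (\ref{stair}).

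Now let $\lambda_c=0$. We must show that each jump of $X$ comes from a single episode. By Skorokhod's representation theorem, we may assume that (\ref{walk}) holds almost surely for all positive rational $\lambda$, with $t_\lambda=\lambda t_1$. Suppose that $X$ jumps from $x_-$ to $x_+$ at $\lambda_*$. This jump is an excursion of $B$ above its running minimum, so $b(x)+\lambda_*(1-x)>0$ on $(x_-,x_+)$.

Given a closed subinterval $L$ of $(x_-,x_+)$, choose a rational $\lambda<\lambda_*$ such that $b(x)+\lambda(1-x)$ is still positive on $L$. For large $W$, the fraction $V(\lambda t_1)/W$ lies to the left of $L$. Moreover $N_t(k)>k$ for all $k/W\in L$ at $t=\lambda t_1$, and hence at all later times. Since $N_t(V(t))=V(t)$, the fraction $V/W$ never takes a value in $L$, and so crosses $L$ in one episode.

Different jumps of $X$ are separated by rational values of $\lambda$, so they correspond to different episodes. The jumps of $X$ sum to one, as do the rescaled avalanches. The ordered sequences therefore converge in $\ell^1$.

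The probability that two random words share an avalanche is the mean sum of the squares of the rescaled avalanches. It converges to the same quantity for $X$. The subordinator $\sigma$ makes jumps of size $y$ at rate $(2\pi y^3)^{-1/2}{\rm d}y$, and its mean occupation density at $s$ is $(2\pi s)^{-1/2}$. Hence
\begin{equation}\label{third}
\Big\langle\sum(\text{jump of }X)^2\Big\rangle
=\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty\frac{s^{-1/2}y^{1/2}\,{\rm d}y\,{\rm d}s}{(1+s)^2(1+s+y)^2}
=\frac14\int_0^\infty\frac{s^{-1/2}\,{\rm d}s}{(1+s)^{5/2}}=\frac13.
\end{equation}

\emph{The lower bound on $\avg{J_\delta}$.} Every subsequence has a further subsequence in one of the two regimes. In the sharp regime $J_\delta\to1$ in probability. In the avalanche regime, apply (\ref{stair}) to pairs $\lambda,(1+\delta)\lambda$ taken from finite sets that increase to a dense set. This shows that $\liminf_W\avg{J_\delta}$ is at least the mean largest jump of the limit in (\ref{stair}). That limit is obtained from $X$ by merging the jumps before $\lambda_c$, so its largest jump is no smaller than that of $X$. Since the jumps of $X$ sum to one, the largest is at least the sum of their squares. Equation (\ref{third}) completes the proof.

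\section{Vocabulary growth in the RZ model}
\label{app:c}

Here we prove Theorem~\ref{rz} and Proposition~\ref{hub}.

\emph{Separation of time scales.} Give each position $s$ an independent exponential clock $\xi_s$ of rate $1/s$. An RZ context has the same distribution as the set of the first $C$ clocks to ring. Let $T_s$ be the time at which $C$ clocks other than $s$ have rung, so that $\varepsilon_s=\avg{\e^{-T_s/s}}$. Since $T_{s+1}$ is stochastically smaller than $T_s$, we have $\varepsilon_{s+1}\ge\avg{\e^{-T_s/(s+1)}}$.

Given the order in which the other clocks ring, $T_s$ is a sum of $C$ independent exponential variables, with rates $R\le H-1/s$. Each contributes a factor $R/(R+\beta)$ to the conditional mean of $\e^{-\beta T_s}$. The ratio of this factor at $\beta=1/s$ to its value at $\beta=1/(s+1)$ is at most $1-1/[s(s+1)H]$. Therefore
\begin{equation}\label{sep}
\varepsilon_s\le\e^{-C/[s(s+1)H]}\,\varepsilon_{s+1}.
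\end{equation}
For $C\ge(\ln M)^2$ this gives $\varepsilon_1/\varepsilon_2\to0$ and $\varepsilon_2/\varepsilon_3\le M^{-1/6+o(1)}$. The variable $Y$ is the longest lifetime among positions $s\ge2$, so a union bound gives
\begin{equation}
1/\varepsilon_2\le\avg Y\le1/\varepsilon_2+(1+\ln M)/\varepsilon_3.
\end{equation}
Thus $\avg Y\sim1/\varepsilon_2$ and $\rho\sim\varepsilon_1/\varepsilon_2\le\e^{-C/2H}$.

We also need a bound in the other direction. Let $T'$ be the time at which $C-1$ of the clocks $3,\dots,M$ have rung. Then $T_2\ge T'$ and $T_1\le T'+\xi_2$. By Jensen's inequality and $\avg{\e^{-\xi_2}}=1/3$,
\begin{equation}\label{rev}
\varepsilon_2^2\le\avg{\e^{-T'}}\le3\varepsilon_1.
\end{equation}

\emph{Exponential growth.} Since $\Pr[Y>2y_c]\ge\e^{-2\varepsilon_2y_c}$, Eq.~(\ref{yc}) implies that $\varepsilon_2y_c\to\infty$. Hence $\tau=o(t_c)$. Let $t=t_c+z\tau$ and $y=y_c+z\avg Y$. Let $\varepsilon\sim\varepsilon_2$ be the probability that a context lacks at least one of positions $1$ and $2$.

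Word $i$ still has both of these as rivals with probability $\e^{-\varepsilon yW/i}$. It has a rival with $s\ge3$ (as it does if unheard) with probability at most $M\e^{-\varepsilon_3yW/i}$. By (\ref{sep}), the second probability is negligible compared with the first, uniformly in $i$. Therefore
\begin{equation}
p_2(t)\sim q(t)\sim\frac1W\sum_i\e^{-\varepsilon yW/i}.
\end{equation}
As $\varepsilon y\to\infty$, the sum is dominated by $i\ge(1-\eta)W$ for every $\eta>0$. Since $\varepsilon\avg Y\to1$, it follows that $q(t)/q(t_c)\to\e^{-z}$. Also $p_0(t)\sim p_0(t_c)=q(t_c)$, by (\ref{lin}) and monotonicity. From (\ref{h}) we get $h(x)/p_0\to x\e^{-z}$ for each fixed $x<1$. So $v(t)\to\min(1,\e^z)$, and (\ref{unif}) gives (\ref{profile}).

\emph{The prospective learner.} Let $\tilde V(t)$ be this learner's vocabulary. The bijection in the proof of Theorem~\ref{exact} applies unchanged, using the prospective order of learning. Define $V$ from the resulting ranks by (\ref{fp}). It has the same distribution as before, and $\tilde V\le V$ because $N_t(k)>k$ for all $k<\tilde V(t)$.

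Condition on the ranks and on the episodes up to a time $t'$, and suppose that $N_{t'}(k)-k\ge G>0$ for all $k<K$. While $\tilde V=k<K$ at later times, at least $G$ unknown words are ready. Each is uttered at a rate of at least $1/(\mu W)$, and is learned when it is. So $\tilde V$ reaches $K$ after a delay whose conditional mean is at most $\mu W^2/G$. By (\ref{yc}) and (\ref{rev}),
\begin{equation}\label{delay}
\frac{\mu W^2}{\kappa\tau}=\frac{W}{\kappa\avg Y}
=O\Big(\frac{\varepsilon_2}{\varepsilon_1y_c}\Big)=O\Big(\frac1{\varepsilon_2y_c}\Big)\to0.
\end{equation}

In the sharp regime, take $t'=t_c+z'\tau$ with $z'<z$. By (\ref{stab}) and (\ref{Delta}), with probability tending to one we may use $K=[v(t')-\eta]W$ and $G=\eta^2\kappa/2$. The delay is then $o(\tau)$ in probability. Letting $z'\uparrow z$ and $\eta\to0$ proves (\ref{profile}) for $\tilde V$. The case $z=0$, together with $\tilde V\le V$, gives (\ref{sharp}).

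In the avalanche regime, the bound $\tilde V\le V$ settles $\lambda<\lambda_c$. For $\lambda>\lambda_c$, take $t'=\lambda't_1$ with $\lambda_c<\lambda'<\lambda$. The limit in (\ref{walk}) is continuous and positive before its first zero. We may therefore use $K=V(t')-\eta W$ and $G=c\sqrt W$, with a limiting probability that approaches one as $c\to0$. Since $\kappa=O(\sqrt W)$ and $\tau=o(t_1)$, Eq.~(\ref{delay}) makes the delay $o(t_1)$. Hence
\begin{equation}
V(\lambda't_1)-\eta W\le\tilde V(\lambda t_1)\le V(\lambda t_1)
\end{equation}
with probability tending to one. The process $X$ is almost surely continuous at any fixed $\lambda$, so (\ref{stair}) holds for $\tilde V$.

\emph{Lists sorted by frequency.} An RZ list of length $M$ requires at least $M$ draws. Each yields meaning $1$ (or meaning $2$, for word $1$) with probability at least $1/(2\mu)$. The hypothesis of Proposition~\ref{hub} thus fails for the lists of \cite{RSB13} with probability at most $W\e^{-M/2\mu}$, which vanishes for $M\ge3\mu\ln W$.

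To prove the proposition, note that $T$ is exponential with rate $3\varepsilon_1/(2\mu)$. Before $T$, words $1$ and $2$ each have the other's meaning as a rival, so neither can be learned. Any known word must then have been heard without meaning $1$. The episodes of words $i\ge3$ are independent of $T$, so the mean number of such words is at most $\varepsilon_1\avg T\sum_i\phi_i=2\mu/3$.

Let $Y_i/\phi_i$ be the first time at which word $i$ has been heard and has no rival but its chief one, so that $Y_i$ is distributed as $Y$. For $i\le I$ and $\gamma=\sqrt{I\rho}$,
\begin{equation}
\Pr[Y_i/\phi_i>T]\le\Pr[T<\gamma\mu/\varepsilon_1]+\Pr[Y>\gamma/(i\varepsilon_1)]\le\tfrac32\gamma+I\rho/\gamma\to0.
\end{equation}
If $Y_i/\phi_i\le T$ for $i=1,2$, then one of these words becomes a seed at $T$ and the other is learned with it. Every word with $Y_i/\phi_i\le T$ is then known at time $T$. Markov's inequality for the number of exceptions among the first $I$ words completes the proof.

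\begin{thebibliography}{99}
\bibitem{Ganger04} J. Ganger and M. R. Brent, Dev. Psychol. \textbf{40}, 621 (2004).
\bibitem{McMurray07} B. McMurray, Science \textbf{317}, 631 (2007).
\bibitem{Frank26} M. C. Frank, arXiv:2608.17120 (2026).
\bibitem{Mitchell09} C. Mitchell and B. McMurray, Cogn. Sci. \textbf{33}, 1503 (2009).
\bibitem{Siskind96} J. M. Siskind, Cognition \textbf{61}, 39 (1996).
\bibitem{BSS10} R. A. Blythe, K. Smith, and A. D. M. Smith, Cogn. Sci. \textbf{34}, 620 (2010).
\bibitem{Vogt12} P. Vogt, Cogn. Sci. \textbf{36}, 726 (2012).
\bibitem{Markman88} E. M. Markman and G. F. Wachtel, Cogn. Psychol. \textbf{20}, 121 (1988).
\bibitem{RSB13} R. Reisenauer, K. Smith, and R. A. Blythe, Phys. Rev. Lett. \textbf{110}, 258701 (2013); arXiv:1302.5526.
\bibitem{Holehouse18} J. Holehouse and R. A. Blythe, arXiv:1809.11047 (2018).
\bibitem{Sellke83} T. Sellke, J. Appl. Probab. \textbf{20}, 390 (1983).
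\bibitem{ScaliaTomba85} G. Scalia-Tomba, Adv. Appl. Probab. \textbf{17}, 477 (1985).
\bibitem{Janson12} S. Janson, T. {\L}uczak, T. Turova, and T. Vallier, Ann. Appl. Probab. \textbf{22}, 1989 (2012).
\bibitem{Burtin80} Y. D. Burtin, J. Appl. Probab. \textbf{17}, 403 (1980).
\bibitem{Pittel83} B. Pittel, Ann. Probab. \textbf{11}, 428 (1983).
\bibitem{Aldous98} D. Aldous and J. Pitman, Ann. Probab. \textbf{26}, 1703 (1998).
\bibitem{Bertoin00} J. Bertoin, Probab. Theory Relat. Fields \textbf{117}, 289 (2000).
\bibitem{Harris60} T. E. Harris, Proc. Cambridge Philos. Soc. \textbf{56}, 13 (1960).
\bibitem{BEM66} Z. W. Birnbaum, J. D. Esary, and A. W. Marshall, Ann. Math. Stat. \textbf{37}, 816 (1966).
\end{thebibliography}

\end{document}
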